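\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\left\|{#1}\right\|}

\begin{document}

\title{A short proof of the Molina--Slevinsky condition number bounds for the Helmholtz--Hodge decomposition on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{The Helmholtz--Hodge decomposition}

A smooth vector field tangent to the unit sphere is the sum of a gradient and a rotated gradient,
\begin{equation}\label{eq:HHD}
V^\theta\bs{e_\theta}+V^\varphi\bs{e_\varphi}=\nabla V^s+\bs{e_r}\times\nabla V^t.
\end{equation}
Molina and Slevinsky~\cite{MS} compute this Helmholtz--Hodge decomposition (HHD) by solving one banded least-squares problem for each spherical harmonic order $m\ge1$. Their main theorem bounds the condition number of an explicit triangular matrix $R$ attached to this problem.

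The proof in~\cite{MS}, the only earlier one we know of, is laborious in two places. For $m\ge2$, it applies Qi's singular value estimates~\cite{Qi}. The required bound on the row sums of $R$ comes from the sign of a bivariate polynomial of degree seven, with further arguments for $m=2$. For $m=1$, it writes $R^{-1}$ in block semi-separable form and estimates products of arbitrarily many $2\times2$ matrices.

This note removes both computations. For $m\ge2$, we average row and column sums, as in Johnson's bound for the smallest singular value~\cite{Johnson}, after which linear estimates of the entries suffice. For $m=1$, we observe that the recurrence defined by the rows of $R$ has the exact positive solution $\sqrt{1/\ell+1/(\ell+1)}$, so that back substitution bounds every entry of $R^{-1}$. The principle behind this step is a standard one for diagonally dominant triangular matrices, see e.g.~\cite[Ch.~8]{Higham}; what we add is the explicit solution. The proof relies on no outside result, and it lowers the leading constant for $m=1$ from more than $60{,}000$ to $2$.

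\section{The linear systems for the HHD}

Fix integers $m,n\ge1$. For $1\le\ell\le n$, the index $\ell$ labels the spherical harmonic of order $m$ and degree $k=\ell+m-1$. With $a_k=\sqrt{(k^2-m^2)/(4k^2-1)}$, the two components of the gradient are represented in~\cite[\S3]{MS} by the matrices $A,B\in\R^{(n+1)\times n}$ whose nonzero entries are
\begin{equation}
A_{\ell-1,\ell}=-(k+1)a_k\quad(\ell\ge2),\qquad A_{\ell+1,\ell}=ka_{k+1},\qquad B_{\ell,\ell}=m.
\end{equation}
Eq.~\eqref{eq:HHD} then becomes a least-squares problem with the matrix $M=\left(\begin{smallmatrix}A&B\\B&A\end{smallmatrix}\right)$. Its condition number equals that of the Cholesky factor of $(A+B)^\top(A+B)$, which Molina and Slevinsky found in closed form. This factor is the $n\times n$ matrix
\begin{equation}\label{eq:R}
R=\begin{pmatrix} d_1&-e_1&-f_1\\ &d_2&-e_2&-f_2\\ &&\ddots&\ddots&\ddots\end{pmatrix},
\end{equation}
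where, with the abbreviation $s=\ell+m$,
\begin{align}
d_\ell&=(s-1)\sqrt{\frac{(s+1)(s+m)(s+m+1)}{s(2s-1)(2s+1)}},\label{eq:d}\\
e_\ell&=\sqrt{\frac{\ell(s+m+1)}{s(s+1)}},\\
f_\ell&=(s+2)\sqrt{\frac{\ell(\ell+1)s}{(s+1)(2s+1)(2s+3)}}.\label{eq:f}
\end{align}

\section{On the condition of the linear systems}

The theorem concerns $\kappa_2(R)=\norm{R}_2\norm{R^{-1}}_2$. Its proof, given in Appendix~\ref{appendix:kappa}, uses only the formulas that define $R$.

\begin{theorem}\label{theorem:kappa}
Let $m,n\ge1$ be integers and let $R\in\R^{n\times n}$ be defined by Eqs.~\eqref{eq:R}--\eqref{eq:f}. Then
\begin{align}
\kappa_2(R)&\le 2(n+2)(1+\log n)&&\text{for }m=1,\label{eq:one}\\
\kappa_2(R)&\le\frac{n+m+1}{m-\frac32}&&\text{for }m\ge2.\label{eq:two}
\end{align}
\end{theorem}

This implies~\cite[Theorem~4.1]{MS} for every $m$ and $n$, since the bounds stated there are the larger quantities
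\[
\left(n+\tfrac52\right)4e^{1+\frac{7\pi^2}{8}}(2+\log n)\qquad\text{and}\qquad\frac{n+m+\frac32}{m-\frac32},
\]
respectively.

\appendix

\section{Proof of Theorem~\ref{theorem:kappa}}\label{appendix:kappa}

The estimates of $e_\ell$ and $f_\ell$ in the first lemma also appear in~\cite[Lemma~A.1]{MS}.

\begin{lemma}\label{lemma:entries}
For $\ell,m\ge1$, the positive numbers $d_\ell$, $e_\ell$, and $f_\ell$ satisfy
\begin{equation}
\frac{\ell+2m-1}{2}\le d_\ell\le\frac{\ell+2m+1}{2},\qquad e_\ell\le1,\qquad f_\ell\le\frac{\ell+1}{2}.
\end{equation}
\end{lemma}
\begin{proof}
The upper bounds follow by grouping factors:
\begin{align*}
d_\ell^2&=\frac{s-1}{s}\cdot\frac{s^2-1}{4s^2-1}\cdot(s+m)(s+m+1)\le\frac{(s+m+1)^2}{4},\\
e_\ell^2&=\frac{s(s+1)-m(m+1)}{s(s+1)}\le1,\\
f_\ell^2&=(\ell+1)\left(\ell+\frac{\ell}{s+1}\right)\frac{s(s+2)}{4s(s+2)+3}\le\frac{(\ell+1)^2}{4}.
\end{align*}
For the lower bound, insert $\frac{s+1}{s}(s+m)\ge s+m+1$ and $(2s-1)(2s+1)\le4s^2$ in Eq.~\eqref{eq:d}. Since $s\ge m+1$,
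\[
2d_\ell\ge\frac{(s-1)(s+m+1)}{s}=s+m-\frac{m+1}{s}\ge s+m-1.\qedhere
\]
\end{proof}

\begin{lemma}\label{lemma:inverse}
Let $m=1$ and $v_\ell=\sqrt{\frac1\ell+\frac1{\ell+1}}$. Then $|(R^{-1})_{i,j}|\le v_iv_j$ for $1\le i,j\le n$.
\end{lemma}
\begin{proof}
Put $w_\ell=\sqrt{\frac{\ell(\ell+3)}{2\ell+3}}=\left(\frac1\ell+\frac1{\ell+3}\right)^{-1/2}$, so that $w_\ell\ge1/v_\ell$. Since $v_\ell^2=\frac{2\ell+1}{\ell(\ell+1)}$ and $s=\ell+1$, Eqs.~\eqref{eq:d}--\eqref{eq:f} read
\begin{equation}\label{eq:scaled}
d_\ell v_\ell=\frac{\ell+2}{\ell+1}w_\ell,\quad
e_\ell v_{\ell+1}=\frac{2\ell+3}{(\ell+1)(\ell+2)}w_\ell,\quad
f_\ell v_{\ell+2}=\frac{\ell+1}{\ell+2}w_\ell.
\end{equation}
As $(\ell+2)^2=(2\ell+3)+(\ell+1)^2$, we obtain
\begin{equation}\label{eq:recurrence}
d_\ell v_\ell=e_\ell v_{\ell+1}+f_\ell v_{\ell+2}.
\end{equation}
Let $x$ be column $j$ of $R^{-1}$, extended by zeros. Then $x_i=0$ for $i>j$, and $x_j=1/d_j\le v_j/w_j\le v_j^2$. For $i=j-1,\ldots,1$, back substitution, induction, and Eq.~\eqref{eq:recurrence} give
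\[
|x_i|=\frac{|e_ix_{i+1}+f_ix_{i+2}|}{d_i}\le\frac{e_iv_{i+1}+f_iv_{i+2}}{d_i}\,v_j=v_iv_j.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:kappa}]
Split $R$ into its three diagonals. The $2$-norm of each part is the largest modulus of its entries, and $f_\ell$ occurs only for $\ell\le n-2$. By Lemma~\ref{lemma:entries},
\begin{equation}\label{eq:norm}
\norm{R}_2\le\frac{n+2m+1}{2}+1+\frac{n-1}{2}=n+m+1.
\end{equation}

For $m=1$, Lemma~\ref{lemma:inverse} gives
\begin{equation}
\norm{R^{-1}}_2\le\norm{R^{-1}}_F\le\sum_{\ell=1}^nv_\ell^2\le\sum_{\ell=1}^n\frac2\ell\le2(1+\log n),
\end{equation}
and multiplication by Eq.~\eqref{eq:norm} proves Eq.~\eqref{eq:one}.

For $m\ge2$, set $e_0=f_0=f_{-1}=0$; these values also obey the upper bounds of Lemma~\ref{lemma:entries}. For any unit vector $x\in\R^n$, the inequality $2x_ix_j\le x_i^2+x_j^2$ gives
\begin{align}
\norm{Rx}_2\ge x^\top Rx&\ge\sum_{\ell=1}^n\left(d_\ell-\frac{e_{\ell-1}+e_\ell}{2}-\frac{f_{\ell-2}+f_\ell}{2}\right)x_\ell^2\nonumber\\
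&\ge\sum_{\ell=1}^n\left(\frac{\ell+2m-1}{2}-1-\frac\ell2\right)x_\ell^2=m-\frac32.
\end{align}
Hence $\norm{R^{-1}}_2\le(m-\frac32)^{-1}$, and Eq.~\eqref{eq:two} follows.
\end{proof}

\begin{remark}
Neither of the following complements is needed for the theorem.
\begin{enumerate}
\item The identity $\kappa_2(M)=\kappa_2(R)$ from~\cite[\S4]{MS} may be checked as follows. The matrix $M$ is orthogonally equivalent to $(A+B)\oplus(A-B)$, and the two summands differ only by sign changes of rows and columns. It remains to see that $R^\top R=(A+B)^\top(A+B)$. With $k=\ell+m-1$, this means
\begin{align*}
d_\ell f_\ell&=k(k+3)a_{k+1}a_{k+2},\\
d_\ell e_\ell-e_{\ell-1}f_{\ell-1}&=2ma_{k+1},\\
d_\ell^2+e_{\ell-1}^2+f_{\ell-2}^2&=m^2+(k+1)^2a_k^2+k^2a_{k+1}^2.
\end{align*}
The first line is a cancellation of factors. The two products in the second are $\frac{k(k+m+2)}{k+1}a_{k+1}$ and $\frac{(k+2)(k-m)}{k+1}a_{k+1}$. For fixed $k$, both sides of the third are quadratic polynomials in $m$, and they agree at $m=0$, $k$, and $-k-1$.

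\item For $m=1$, the approximation $\norm{R^{-1}}_2\approx\frac2\pi\log(n+\frac52)$ is conjectured in~\cite[Remark~A.3]{MS}. We show that its error is bounded, without determining the sign of the error:
\begin{equation}\label{eq:sharp}
\norm{R^{-1}}_2=\frac2\pi\log n+\OO(1).
\end{equation}
By Eq.~\eqref{eq:scaled} and $\ell(\ell+2)=-(2\ell+3)+(\ell+1)(\ell+3)$, the sequence $(-1)^\ell\ell(\ell+1)v_\ell$ is a second solution of the recurrence~\eqref{eq:recurrence}. Taking the combination of the two solutions that equals $1/d_j$ at $j$ and vanishes at $j+1$, we find, uniformly for $i\le j$,
\[
(R^{-1})_{i,j}=\frac{v_i}{2w_j}\left[1+(-1)^{j-i}\frac{i(i+1)}{(j+1)(j+2)}\right]=\frac{v_iv_j}{2}+\OO(1/j),
\]
because $v_\ell=\OO(\ell^{-1/2})$ and $v_\ell-1/w_\ell=\OO(\ell^{-3/2})$. The upper triangular matrix of error terms has bounded $2$-norm, by Hardy's inequality $\sum_j(j^{-1}\sum_{i\le j}|x_i|)^2\le4\sum_ix_i^2$~\cite[Theorem~326]{HLP}.

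For the main term, divide $(0,T)$ into consecutive intervals $I_1,\ldots,I_n$ of lengths $v_\ell^2/2$, so that $T=\log n+\OO(1)$. The normalized indicator functions of these intervals are orthonormal. Hence the triangular matrix $(v_iv_j/2)_{i\le j}$ has the same norm as the integral operator on $L^2(0,T)$ whose kernel is the indicator of $\bigcup_{i\le j}I_i\times I_j$. This kernel differs from that of the Volterra operator $g\mapsto\int_t^Tg$ by the indicator of a set of area $\sum_\ell v_\ell^4/8=\OO(1)$, so the difference of the operators has bounded Hilbert--Schmidt norm. The Volterra operator has norm $2T/\pi$ (\cite[Problem~188]{Halmos}, rescaled from $T=1$), which proves Eq.~\eqref{eq:sharp}.
\end{enumerate}
\end{remark}

\end{document}
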